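# Sigma Terms of Convex Sets and the Existence of Augmented Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

Shapiro and Sun asked whether the sigma term of a closed convex set is always lower semicontinuous. We show that it is not, even when it is finite valued, and we determine all functions that occur in finite dimensions. For a nonzero normal vector, they are the nonnegative convex functions that are positively homogeneous of degree two, vanish at the origin, and have σ-compact strict sublevel sets. For semialgebraic convex sets with nonempty interior we characterize the whole family of second-order tangent sets at a point.

We then ask whether lower semicontinuity can replace second-order regularity in the existence theorem for augmented Lagrange multipliers, with one additional scalar inequality allowed. Consider the sets that have a given full-dimensional tangent cone and are parabolically derivable in the critical directions. The replacement works for all of them exactly when the cone and the multiplier satisfy a linear error bound. Finally, lower semicontinuity fails for cones of nonnegative polynomials and of sums of squares. Over such cones, a nondegenerate problem can satisfy strict complementarity, the second-order condition and quadratic growth, and still have no augmented Lagrange multiplier.

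*Key words:* cone constraints; augmented Lagrangian; second-order tangent set; sigma term; parabolic regularity; duality gap

*MSC2020 subject classification:* Primary: 90C46; secondary: 49J52, 90C30

## 1. Introduction

When a constraint set is not polyhedral, second-order optimality conditions contain a curvature correction, known as the sigma term. It goes back to Kawasaki (1988) and Cominetti (1990). Bonnans et al. (1999) proved that it gives sufficient conditions when the set is second-order regular, and Shapiro and Sun (2004) used it to prove the existence of augmented Lagrange multipliers.

The setting is the problem

$$\min_{x\in\mathscr X} f(x)\quad\text{subject to}\quad G(x)\in K, \tag{P}$$

where $\mathscr X$ and $\mathscr Y$ are finite-dimensional Euclidean spaces, $K\subset\mathscr Y$ is closed and convex, and $f$ and $G$ are twice continuously differentiable. Let $(P_y)$ be the problem with constraint $G(x)+y\in K$, and let $v(y)$ be its optimal value. A vector $\lambda$ is an *augmented Lagrange multiplier* if $v(0)$ is finite and, for some $\tau\ge0$,

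$$v(y)\ge v(0)+\langle\lambda,y\rangle-\tau\|y\|^2\quad\forall y\in\mathscr Y. \tag{1.1}$$

Fix $\bar y\in K$ and $\lambda\in N_K(\bar y)$. The *critical cone* is $\mathscr C:=T_K(\bar y)\cap\lambda^\perp$, and the *sigma term* is

$$\phi(z):=\inf\{-\langle\lambda,w\rangle: w\in T^2_K(\bar y,z)\},\qquad z\in\lambda^\perp, \tag{1.2}$$

where $T^2_K(\bar y,z):=\{w:\operatorname{dist}(\bar y+tz+\frac12t^2w,K)=o(t^2),\ t\downarrow0\}$. Thus $\phi\ge0$, and $\phi=+\infty$ outside $\mathscr C$. With $L(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle$, consider the following assumptions.

- **(A1)** $x_0$ is an optimal solution of $(P)$, $G(x_0)=\bar y$, and $D_xL(x_0,\lambda)=0$.
- **(A2)** There are constants $a_0,a_1$ such that $v(y)\ge a_0-a_1\|y\|^2$ for all $y$.
- **(A3)** For $y$ near $0$, problem $(P_y)$ has an optimal solution $\bar x(y)$, and $\bar x(y)\to x_0$ as $y\to0$.
- **(A4)** $D^2_{xx}L(x_0,\lambda)(h,h)+\phi(DG(x_0)h)>0$ for all $h\ne0$ with $DG(x_0)h\in\mathscr C$.

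Shapiro and Sun (2004, Theorem 3.4(b)) proved that (A1)–(A4) make $\lambda$ an augmented Lagrange multiplier, provided that $K$ is second-order regular at $\bar y$ and $\phi$ is lower semicontinuous on $\mathscr C$. They expected lower semicontinuity in all examples of interest, and left open whether it holds for every convex set.

Later existence results include those of Rückmann and Shapiro (2009), Zhou et al. (2014), Kan and Song (2015) and Dolgopolik (2017). The work closest to the question is Mohammadi et al. (2021). Under parabolic derivability, their Theorem 3.3 shows that $\phi$ equals the second subderivative of the indicator function of $K$ if and only if $K$ is *parabolically regular*. Their §8 treats augmented Lagrangians under this hypothesis. Second subderivatives are lower semicontinuous, so the answer is positive for such sets, which include the second-order regular ones (see also Christof and Wachsmuth 2018). Sufficient optimality conditions written directly with the second subderivative need no regularity (Benko et al. 2023).

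In the negative direction, Rockafellar and Wets (1998, p. 636) give a nonconvex function whose second-order behavior is missed by all parabolas. There is also a degenerate counterexample to lower semicontinuity: for the epigraph of $|u|^{3/2}$ and $\lambda=0$, the function $\phi$ jumps from $0$ to $+\infty$ because some second-order tangent sets are empty. We know of no earlier finite-valued counterexample, and of no description of the possible sigma terms.

In §2 we give such a description (Theorem 2.1). We also show that, for semialgebraic convex sets with interior, the familiar rules for second-order tangent sets are the only ones (Theorem 2.2). In §3 we find the exact condition on the tangent cone under which lower semicontinuity can replace second-order regularity (Theorems 3.1 and 3.2). When this condition fails, two sets can have identical first- and second-order tangent sets while the existence theorem holds for only one of them. In §4 we treat cones of polynomials.

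We use the following notation. The *outer* second-order tangent set $O^2_K(\bar y,z)$ consists of the limits of sequences $w_j$ with $\bar y+t_jz+\frac12t_j^2w_j\in K$ for some $t_j\downarrow0$. It contains $T^2_K(\bar y,z)$, and both sets are closed. If they are equal and nonempty, $K$ is *parabolically derivable* in the direction $z$. The second subderivative is

$$\psi(z):=\liminf_{\substack{t\downarrow0,\ z'\to z\\ \bar y+tz'\in K}}\frac{-2\langle\lambda,z'\rangle}{t}. \tag{1.3}$$

It is lower semicontinuous, and $0\le\psi\le\phi$ on $\mathscr C$. For a closed convex cone $T$, we write $T^*$ for its negative dual and $T(z):=(T^*\cap z^\perp)^*$ for its tangent cone at $z\in T$. A direction in the interior of a tangent cone to a convex set points into the interior of that set. In particular,

$$w\in T(z),\ e\in\operatorname{int}T\quad\Longrightarrow\quad z+t(w+e)\in T\ \text{ for all small }t>0. \tag{1.4}$$

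A set is *σ-compact* if it is a countable union of compact sets. We put $s_+:=\max\{s,0\}$. In §§2 and 3 we translate $K$ so that $\bar y=0$.

## 2. Characterization of sigma terms

We begin with a finite-valued counterexample.

**Example 2.1.** Let $\lambda:=(0,0,-1)$ and

$$K:=\{(a,b,r)\in\mathbb R^3: a\ge0,\ \ u^6-2bu^3+au^2+r\ge0\ \ \forall u\in\mathbb R\}.$$

Taking $u=0$ shows that $\lambda\in N_K(0)$. Let $z=(a,b,0)$.

If $a>0$, then $au^2-2bu^3$ is nonnegative near $u=0$, and its absolute value is at most a constant times $u^6$ elsewhere. Hence $tz\in K$ for small $t>0$, and $\phi(z)=0$.

If $a=0$, then $(0,tb,t^2b^2)\in K$, so $\phi(z)\le2b^2$. Testing the constraint at $u=(tb)^{1/3}$ shows that $w_3\ge2b^2$ for every $w\in O_K^2(0,z)$.

Therefore $\mathscr C=\mathbb R_+\times\mathbb R\times\{0\}$, and

$$\phi(a,b,0)=\begin{cases}0&\text{if }a>0,\\ 2b^2&\text{if }a=0.\end{cases}$$

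This function is finite on $\mathscr C$ and is not lower semicontinuous.

Dimension three is the least possible. Indeed, suppose that $\dim\mathscr Y\le2$ and $\phi$ is finite on $\mathscr C$. Then either $\lambda=0$ and $\phi$ vanishes on $\mathscr C$, or $\mathscr C$ lies in a line and $\phi$ is continuous on it by homogeneity.

The next theorem identifies what remains of lower semicontinuity in general. Any nonzero $\lambda$ takes the form used there after a rotation and a scaling.

**Theorem 2.1.** *Let $\mathscr Y=E\times\mathbb R$ and $\lambda=(0,-1)$, and identify $\lambda^\perp$ with $E$. For a function $\theta:E\to[0,+\infty]$, the following are equivalent:*

*(i) $\theta$ is the sigma term of a closed convex set $K\subset\mathscr Y$ with $0\in K$ and $\lambda\in N_K(0)$;*

*(ii) $\theta$ is convex, $\theta(0)=0$, $\theta(sz)=s^2\theta(z)$ for $s>0$, and the set $\{z:\theta(z)<1\}$ is σ-compact.*

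*In that case $K$ can be chosen compact, with critical cone $\operatorname{cl}(\operatorname{dom}\theta)$, and such that replacing $T^2_K$ by $O^2_K$ in (1.2) gives the same function.*

**Proof.** Suppose (i) holds. The graph of $T_K^2(0,\cdot)$ is convex, contains $(0,0)$, and is invariant under $(z,w)\mapsto(sz,s^2w)$. This gives the first three properties in (ii).

To prove the fourth, fix $e$ in the relative interior of $K$. Let $w\in T^2_K(0,z)$, and choose $y(t)=tz+\frac12t^2w+o(t^2)$ in $K$. Then $z,w\in\operatorname{span}K$. For $\eta>0$ we can write

$$tz+\tfrac12t^2(w+\eta e)=(1-\tfrac12\eta t^2)\,y(t)+\tfrac12\eta t^2\,(e+r(t)),$$

with $r(t)\in\operatorname{span}K$ and $r(t)\to0$. The right-hand side belongs to $K$ for small $t$. Since $\eta$ is arbitrary, $\{\theta<1\}$ is the union, over $n\in\mathbb N$, of the projections onto $E$ of the compact sets

$$\{(z,w)\in E\times\mathscr Y:\|z\|+\|w\|\le n,\ \ -\langle\lambda,w\rangle\le1-\tfrac1n,\ \ tz+\tfrac12t^2w\in K\ \ \forall t\in[0,\tfrac1n]\}.$$

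This proves (ii).

Now suppose (ii) holds. Replacing $E$ by the span of $\operatorname{dom}\theta$, we may assume that the convex cone $C:=\operatorname{cl}(\operatorname{dom}\theta)$ has an interior point $e$. The function $\theta$ is finite and continuous on $\operatorname{int}C$. Put $B:=\{\theta<1\}$. By convexity and homogeneity,

$$\theta\Big(\sum\beta_ib_i\Big)\le\Big(\sum\beta_i\Big)^2\qquad\text{for } b_i\in B,\ \beta_i\ge0. \tag{2.1}$$

Write $B$ as an increasing union of compact sets containing $0$, and intersect the $k$th set with the ball of radius $k^{1/4}$. The resulting compact sets $B_k$ still have union $B$. Define

$$K:=\operatorname{cl}\operatorname{conv}\big\{(sb+\tfrac12ks^2e,\ \tfrac12s^2):k\in\mathbb N,\ b\in B_k,\ 0\le s\le k^{-2}\big\}. \tag{2.2}$$

This is a compact subset of $C\times\mathbb R_+$. If $z\in B_k$, then $(ke,1)\in T_K^2(0,z)$. Hence $\phi\le1$ on $B$, and $\phi\le\theta$ by homogeneity. It also follows that the critical cone is $C$.

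It remains to show that $\theta(z)\le\rho$ whenever $z\in C$ and $(w,\rho)\in O^2_K(0,z)$. Along a sequence $t\downarrow0$, the convex hull in (2.2) contains points $(tz+\frac12t^2w_t,\frac12t^2\rho_t)$ with $(w_t,\rho_t)\to(w,\rho)$. By Carathéodory's theorem, each of them is a convex combination of $\dim E+2$ generators. Denote the weights by $\alpha_i$ and the parameters of the generators by $(k_i,b_i,ts_i)$; all of these depend on $t$. With $\beta_i:=\alpha_is_i$, we have

$$z+\tfrac12tw_t=z_t+\tfrac12t\kappa_te,\qquad \rho_t=\sum\alpha_is_i^2, \tag{2.3}$$

where

$$z_t:=\sum\beta_ib_i,\qquad \kappa_t:=\sum\alpha_ik_is_i^2 .$$

The Cauchy–Schwarz inequality gives $\sum\beta_i\le\sqrt{\rho_t}$. Pass to a subsequence on which every $\beta_i$ converges and the indices split into two sets $I$ and $J$, as follows. For $i\in I$, the integer $k_i$ is constant and $b_i$ converges in $B_{k_i}$. For $i\in J$, we have $k_i\to\infty$.

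Suppose first that $z\in\operatorname{int}C$. For $i\in I$ we have $t\alpha_ik_is_i^2\le tk_i\rho_t\to0$. For $i\in J$, the bound $ts_i\le k_i^{-2}$ gives $t\alpha_ik_is_i^2\le\beta_i/k_i\to0$. Thus $t\kappa_t\to0$ and $z_t\to z$. By continuity and (2.1), $\theta(z)=\lim\theta(z_t)\le\rho$.

Suppose next that $z$ is a boundary point of $C$. Choose a nonzero $\nu\in C^*\cap z^\perp$. Then $\langle\nu,e\rangle<0$ and $\langle\nu,z_t\rangle\le0$, so (2.3) gives $\langle\nu,w_t\rangle\le\kappa_t\langle\nu,e\rangle$. Hence $\kappa_t$ is bounded, and again $z_t\to z$. For $i\in J$,

$$\|\beta_ib_i\|\le(\alpha_is_i^2)^{1/2}k_i^{1/4}\le\kappa_t^{1/2}k_i^{-1/4}\to0.$$

Therefore $z=\sum_{i\in I}(\lim\beta_i)(\lim b_i)$, where each $\lim b_i$ belongs to $B$. By (2.1), $\theta(z)\le\rho$. □

**Example 2.2.** Let $C=\{z\in\mathbb R^3:z_3\ge(z_1^2+z_2^2)^{1/2}\}$, and let $A$ be any $G_\delta$ subset of the unit circle. Put $\theta(z):=z_3^2$ on the rays through $A\times\{1\}$, $\theta:=0$ on the rest of $C$, and $\theta:=+\infty$ outside $C$. This function is convex because all boundary rays of $C$ are extreme. The set $\{\theta<1\}$ is the union of $\operatorname{int}C$, the set $C\cap\{z_3<1\}$, and the rays over the complement of $A$, so it is σ-compact.

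Hence some compact convex set in $\mathbb R^4$ has a sigma term that is finite on the critical cone and fails to be lower semicontinuous exactly at the nonzero points of the rays over $A$. If $A$ is the set of irrational angles, the sigma term is not even a pointwise limit of continuous functions.

### 2.1. Second-order tangent sets of semialgebraic sets

For semialgebraic data we can prescribe the tangent cone and all second-order tangent sets at once, and hence the sigma terms of all normal vectors. We use the standard facts about semialgebraic sets in Bochnak et al. (1998).

**Theorem 2.2.** *Let $T\subset\mathscr Y$ be a closed convex semialgebraic cone with nonempty interior, and let $\Gamma:T\rightrightarrows\mathscr Y$ have a semialgebraic graph. There is a closed convex semialgebraic set $K\ni0$ with $T_K(0)=T$ and $T_K^2(0,z)=\Gamma(z)$ for all $z\in T$ if and only if:*

*(i) each $\Gamma(z)$ is closed, and $\Gamma(z)+T(z)\subset\Gamma(z)\subset T(z)$;*

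*(ii) the graph of $\Gamma$ is convex, and $\Gamma(sz)=s^2\Gamma(z)$ for $s>0$;*

*(iii) $\Gamma(z)\neq\emptyset$ for $z=0$ and for $z\in\operatorname{int}T$.*

**Proof.** The inclusions in (i) hold for every convex set (Cominetti 1990; Bonnans and Shapiro 2000, Proposition 3.34). The other conditions follow directly from the definitions. To prove sufficiency we build $K$ from half-spaces whose envelope has the required curvature. This is the envelope-like effect of Kawasaki (1988), used here as a construction.

*Step 1: separation.* The graph of $\Gamma$ is a finite union of sets $\{p=0,\ q_1>0,\dots,q_r>0\}$ with polynomial $p,q_i$. For real $k\ge1$, replace each $q_i>0$ by $q_i\ge1/k$, intersect with the ball of radius $k$, and add the point $(0,0)$, which lies in the graph by (i)–(iii). This gives an increasing semialgebraic family of compact sets $H_k$ whose union is the graph.

Let $S$ be the set of unit vectors in $T^*$. For $R\ge1$, call a pair $(\mu,b)\in S\times\mathscr Y$ *$(k,R)$-admissible* if $\|b\|\le R$ and

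$$\langle b,z\rangle_+^2+\langle\mu,w\rangle\le1/k\quad\text{for all }(z,w)\in H_k\text{ with }\langle\mu,z\rangle\ge-1/R. \tag{2.4}$$

Admissibility is preserved when $R$ increases. Let $\Pi$ be the set of triples $\pi=(\bar z,\mu,\rho)$ such that $\bar z\in T$, $\mu\in S\cap\bar z^\perp$, $\rho>0$, and $-\langle\mu,w\rangle>\rho$ for all $w\in\Gamma(\bar z)$. We claim that for every $\pi\in\Pi$ and $k\ge1$ there are $R$ and $b$ such that

$$(\mu,b)\text{ is }(k,R)\text{-admissible},\qquad\langle b,\bar z\rangle\ge\sqrt\rho. \tag{2.5}$$

By (ii), the set

$$\{z\in T\cap\mu^\perp:-\langle\mu,w\rangle\le1\text{ for some }w\in\Gamma(z)\}$$

is convex and does not contain $\bar z/\sqrt\rho$. It contains the compact set

$$Q:=\big\{(\tfrac1{2k}-\langle\mu,w\rangle)^{-1/2}z:(z,w)\in H_k,\ \langle\mu,z\rangle=0\big\},$$

which is well defined because $\langle\mu,w\rangle\le0$ here by (i). Since $0\in Q$, separation from $\operatorname{conv}Q$ gives $b$ with $\langle b,\bar z\rangle\ge\sqrt\rho$ and $\langle b,\cdot\rangle\le1$ on $Q$.

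The left-hand side of (2.4) is then at most $1/(2k)$ when $\langle\mu,z\rangle=0$. Consequently, on the compact part of $H_k$ where it is at least $1/k$, the function $\langle\mu,z\rangle$ is negative and bounded away from zero. This proves (2.5) for large $R$.

*Step 2: a uniform growth exponent.* Let $R_\pi(k)$ be the infimum of the numbers $R\geq1$ for which (2.5) has a solution $b$. This function is semialgebraic in $(\pi,k)$. Its graph is therefore described by the signs of finitely many polynomials in $(\pi,k,R)$, of degree at most $N$, say.

Fix $\pi$. The graph of $R_\pi$ has empty interior in the plane. Hence each of its points is a zero of one of these polynomials that does not vanish identically in $(k,R)$; otherwise all the signs would be locally constant. Cauchy's bound for the roots of a polynomial now gives $R_\pi(k)=O(k^N)$ as $k\to\infty$. Thus, with $M:=N+1$, for every $\pi\in\Pi$ the system (2.5) is solvable with $R=k^M$ for all large $k$.

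For $0<\varepsilon\le1$, let $A_\varepsilon$ be the set of $(\varepsilon^{-1/(3M)},\varepsilon^{-1/3})$-admissible pairs. Define

$$K:=\{y\in T:\langle\mu+\varepsilon b,y\rangle\le\tfrac12\varepsilon^2\ \ \forall\varepsilon\in(0,1],\ \forall(\mu,b)\in A_\varepsilon\}. \tag{2.6}$$

This set is closed, convex and semialgebraic, and it contains $0$. Note that $\|\varepsilon b\|\le\varepsilon^{2/3}$ in (2.6).

*Step 3: $\Gamma(z)\subset T_K^2(0,z)$.* Let $w\in\Gamma(z)$ and $e\in\operatorname{int}T$. Choose $c>0$ with $\langle\mu,e\rangle\le-c$ on $S$. By (1.4), $y(t):=tz+\frac12t^2(w+2e)$ belongs to $T$ for small $t$.

Suppose that, along a sequence $t\downarrow0$, the point $y(t)$ violates a constraint in (2.6), with data $(\varepsilon,\mu,b)$ depending on $t$. Then $\frac12\varepsilon^2\le2\|y(t)\|\to0$, and

$$0<\frac2t\langle\mu,z\rangle+\frac{2\varepsilon}t\langle b,z\rangle-\frac{\varepsilon^2}{t^2}+\langle\mu,w+2e\rangle+o(1). \tag{2.7}$$

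If $\langle\mu,z\rangle\ge-\varepsilon^{1/3}$, the right-hand side is at most $\langle b,z\rangle_+^2+\langle\mu,w\rangle-2c+o(1)$. Since $(z,w)\in H_k$ for large $k$, this is at most $-2c+o(1)$ by (2.4).

If $\langle\mu,z\rangle<-\varepsilon^{1/3}$, then $\varepsilon\langle b,z\rangle\le\varepsilon^{2/3}\|z\|\le-\frac12\langle\mu,z\rangle$ for small $\varepsilon$. By (1.4), the right-hand side of (2.7) is then at most

$$t^{-1}\langle\mu,z+t(w+e)\rangle-c+o(1)\le-c+o(1).$$

Both cases contradict (2.7). Hence $w+2e\in T_K^2(0,z)$, and letting $e\to0$ gives $w\in T^2_K(0,z)$. By (iii), it also follows that $\operatorname{int}T\subset T_K(0)$, so $T_K(0)=T$.

*Step 4: $O_K^2(0,z)\subset\Gamma(z)$.* Let $tz+\frac12t^2w_t\in K$ along a sequence $t\downarrow0$, with $w_t\to w$. Since $K\subset T$, we have $w\in T(z)$. Suppose that $w\notin\Gamma(z)$. Then there is $(z,\mu,\rho)\in\Pi$ with $0\le-\langle\mu,w\rangle<\rho$. If $\Gamma(z)\ne\emptyset$, this follows by separation, because (i) forces the separating vector to lie in $T^*\cap z^\perp$. If $\Gamma(z)=\emptyset$, then $z\notin\operatorname{int}T$ by (iii), and any $\mu\in S\cap z^\perp$ will do.

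Put $\varepsilon:=\sqrt\rho\,t$. By Step 2, for small $t$ there is $b$ with $(\mu,b)\in A_\varepsilon$ and $\langle b,z\rangle\ge\sqrt\rho$. The corresponding constraint gives

$$\rho t^2+\tfrac12t^2\big(\langle\mu,w\rangle+o(1)\big)\le\tfrac12\rho t^2.$$

Thus $\rho\le-\langle\mu,w\rangle$, a contradiction. □

## 3. Augmented Lagrange multipliers without second-order regularity

We now determine what lower semicontinuity contributes to the existence theorem.

**Definition 3.1.** The sigma test is *valid* for $(K,\lambda)$ if (A1)–(A4) imply that the multiplier is an augmented Lagrange multiplier in each of two cases: for every problem with constraint set $K$ and multiplier $\lambda$ at $0$, and for every problem with constraint set $K\times\mathbb R_+$ and multiplier $(\lambda,0)$ at $(0,0)$.

The extra inequality lets a problem distinguish a critical direction from its opposite, which a Hessian cannot do. We use the following hypothesis.

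**Condition (D).** The function $\phi$ is finite on $\mathscr C$, and it does not change if $T_K^2$ is replaced by $O_K^2$ in (1.2).

Condition (D) holds if $K$ is parabolically derivable in all critical directions. It also holds in Examples 2.1 and 2.2.

**Lemma 3.1.** *Suppose that $f$ is coercive, $G$ is affine, $G(\hat x)\in\operatorname{int}K$ for some $\hat x$, and $x_0$ is the unique optimal solution of $(P)$. Then (A2) and (A3) hold.*

**Proof.** Since $f$ is bounded below, (A2) holds. For each $s\in(0,1]$, the point $x_0+s(\hat x-x_0)$ is feasible for $(P_y)$ when $y$ is small. Hence $\limsup_{y\to0}v(y)\le v(0)$. By coercivity, optimal solutions of $(P_y)$ exist and remain bounded as $y\to0$. Their cluster points solve $(P)$, and so equal $x_0$. □

Part (a) of the next proposition is a standard argument with second subderivatives (cf. Mohammadi et al. 2021, §8). We include it to keep the paper self-contained.

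**Proposition 3.1.** *(a) If $\phi=\psi$ on $\mathscr C$, the sigma test is valid for $(K,\lambda)$.*

*(b) Suppose that $\operatorname{int}K\ne\emptyset$, $\lambda\ne0$, (D) holds, and $\psi(z)<\phi(z)$ for some $z\in\mathscr C$. Then the test is not valid. It fails for a problem in two variables with polynomial $f$, affine $G$ and a Slater point.*

**Proof.** (a) For $K\times\mathbb R_+$ and $(\lambda,0)$, the functions (1.2) and (1.3) take the values $\phi(z)$ and $\psi(z)$ at $(z,s)\in\mathscr C\times\mathbb R_+$. It therefore suffices to treat $K$.

Suppose that (A1)–(A4) hold but (1.1) fails for every $\tau$. Then there are $y_j\ne0$ with

$$v(y_j)<v(0)+\langle\lambda,y_j\rangle-j\|y_j\|^2 .$$

By (A2), $y_j\to0$. Put $x_j:=\bar x(y_j)$, $k_j:=G(x_j)+y_j\in K$, and $t_j:=\|x_j-x_0\|+\|y_j\|\to0$. Then

$$[L(x_j,\lambda)-L(x_0,\lambda)]-\langle\lambda,k_j\rangle+j\|y_j\|^2<0. \tag{3.1}$$

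The bracket is $O(t_j^2)$, and the other two terms are nonnegative. Hence $y_j=o(t_j)$ and $\langle\lambda,k_j\rangle=O(t_j^2)$. Along a subsequence, $(x_j-x_0)/t_j\to h$ with $\|h\|=1$, and $k_j/t_j\to DG(x_0)h\in\mathscr C$. Dividing (3.1) by $t_j^2/2$ gives

$$D_{xx}^2L(x_0,\lambda)(h,h)+\psi(DG(x_0)h)\le0,$$

contrary to (A4).

(b) Choose $c$ with $\psi(z)<c<\phi(z)$, and $e\in\operatorname{int}T_K(0)$ with $\langle\lambda,e\rangle=-1$. Consider

$$\min_{x\in\mathbb R^2}\ x_2-\tfrac12cx_1^2+M\|x\|^4\quad\text{subject to}\quad(x_1z+x_2e,\ x_1)\in K\times\mathbb R_+ .$$

Feasible points satisfy $x_1,x_2\ge0$. There is $\delta>0$ such that $x_2>\frac12cx_1^2$ at all feasible points with $0<\|x\|\le\delta$. Otherwise the ratios $2x_2/x_1^2$ would have a cluster point $\rho\in[0,c]$ with $\rho e\in O_K^2(0,z)$, and (D) would give $\phi(z)\le c$.

With $M:=c/\delta^2$, the origin is therefore the unique optimal solution, and (A1) holds for $(\lambda,0)$. A point $s(\eta,1)$, with first $\eta>0$ and then $s>0$ chosen small, is a Slater point. Lemma 3.1 gives (A2) and (A3). The critical directions are $(h_1,0)$ with $h_1\ge0$, and (A4) reads $(\phi(z)-c)h_1^2>0$.

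Choose $t_j\downarrow0$ and $z_j\to z$ attaining the lower limit in (1.3), and put $y_j:=(t_j(z_j-z),0)=o(t_j)$. The point $(t_j,0)$ is feasible for $(P_{y_j})$. Hence, for each fixed $\tau$ and all large $j$,

$$v(y_j)-\langle(\lambda,0),y_j\rangle+\tau\|y_j\|^2\le\tfrac12t_j^2(\psi(z)-c)+o(t_j^2)<0=v(0).\qquad\square$$

If $K$ is second-order regular, then $\phi=\psi$ on $\mathscr C$. Indeed, for any sequence in (1.3), the distance from $2(z_j-z)/t_j$ to $T_K^2(0,z)$ tends to zero by the definition of that property. So lower semicontinuity can be omitted from the theorem of Shapiro and Sun if second-order regularity is kept. Whether the opposite omission is possible depends only on the first-order data $T=T_K(0)$ and $\lambda$, through the following error bound.

**Condition (E).** There is $\kappa>0$ such that

$$\operatorname{dist}(z,\operatorname{span}\mathscr C)\le-\kappa\langle\lambda,z\rangle\quad\forall z\in T.$$

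**Theorem 3.1.** *If (D) and (E) hold, then $\psi$ is the lower semicontinuous hull of $\phi$ on $\mathscr C$. If, in addition, $\phi$ is lower semicontinuous on $\mathscr C$, the sigma test is valid. When (D) and (E) hold, $\operatorname{int}K\ne\emptyset$ and $\lambda\ne0$, lower semicontinuity is also necessary for validity.*

**Proof.** Put $V:=\operatorname{span}\mathscr C$; the case $V=\{0\}$ is trivial. Choose a simplex $\Delta\subset\mathscr C$ with nonempty interior in $V$, and let $p$ be its barycenter. Each vertex of $\Delta$ has a nonempty second-order tangent set. By convexity of $K$, there is $c$ such that

$$\operatorname{dist}(tq,K)\le ct^2\quad\text{for all }q\in\Delta\text{ and all small }t>0. \tag{3.2}$$

Let $z\in\mathscr C$. Choose $t_j\downarrow0$ and $z_j\to z$ with $t_jz_j\in K$ and $-2\langle\lambda,z_j\rangle/t_j\to\psi(z)$. This limit is finite because $\psi\le\phi$. By (E), the projection $u_j$ of $z_j$ onto $V$ satisfies $z_j-u_j=O(t_j)$.

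Fix $\eta\in(0,1)$. For large $j$, the point

$$q_j:=p-\frac{1-\eta}{\eta}(u_j-z)$$

lies in $\Delta$. By (3.2), there is $y_j\in K$ with $\|y_j-t_jq_j\|\le ct_j^2$. With $z_\eta:=(1-\eta)z+\eta p$, we obtain

$$K\ni(1-\eta)t_jz_j+\eta y_j=t_jz_\eta+\tfrac12t_j^2w_j,$$

where the sequence $w_j$ is bounded and

$$-\langle\lambda,w_j\rangle\le(1-\eta)\psi(z)+2\eta c\|\lambda\|+o(1).$$

A cluster point of $w_j$ belongs to $O_K^2(0,z_\eta)$. By (D), $\phi(z_\eta)\le(1-\eta)\psi(z)+2\eta c\|\lambda\|$. Letting $\eta\downarrow0$ shows that the lower semicontinuous hull of $\phi$ is at most $\psi$. The reverse inequality holds because $\psi$ is a lower semicontinuous minorant of $\phi$. The remaining assertions follow from Proposition 3.1. □

Condition (E) holds if $T$ is polyhedral, by the error bound of Hoffman (1952). In Example 2.1 we have $T=\mathbb R_+\times\mathbb R\times\mathbb R_+$, so the sigma test is not valid there.

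Condition (E) also holds under strict complementarity, that is, when $\lambda$ lies in the relative interior of $T^*$. In that case $\mathscr C=T\cap(-T)$, and $-\langle\lambda,\cdot\rangle$ is positive on the unit vectors of $T\cap\mathscr C^\perp$. A finite convex function on the subspace $\mathscr C$ is continuous, so (D) alone then makes the test valid.

On the other hand, (E) fails for the cone of $2\times2$ positive semidefinite matrices and $\lambda=-\operatorname{diag}(1,0)$, as the matrices $\left(\begin{smallmatrix}s^2&s\\ s&1\end{smallmatrix}\right)$ show. The next theorem proves that (E) cannot be weakened for any full-dimensional cone.

**Theorem 3.2.** *Let $T$ be a closed convex cone with nonempty interior, let $\lambda\in T^*$ and $\mathscr C:=T\cap\lambda^\perp$, and suppose that (E) fails. Then there are closed convex sets $K_0$ and $K_1$, both with tangent cone $T$ at $0$, such that for $i=0,1$,*

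$$T^2_{K_i}(0,z)=O^2_{K_i}(0,z)=\begin{cases}\{w\in T(z):\langle\lambda,w\rangle+\|z\|^2\le0\}&\text{if }z\in\mathscr C,\\ T(z)&\text{if }z\in T\setminus\mathscr C.\end{cases} \tag{3.3}$$

*Both sets are parabolically derivable in all tangent directions and have the sigma term $\|z\|^2$ on $\mathscr C$. The sigma test is valid for $(K_0,\lambda)$ and is not valid for $(K_1,\lambda)$.*

**Proof.** Put $V:=\operatorname{span}\mathscr C$. Since (E) fails, $\lambda\ne0$, and there are $u_j\in T$ with

$$\operatorname{dist}(u_j,V)=1,\qquad\eta_j:=-\langle\lambda,u_j\rangle\to0.$$

We have $V\ne\{0\}$, since otherwise a cluster point of $u_j$ would be a unit vector in $\mathscr C$. Fix a unit vector $p\in\mathscr C$. After passing to a subsequence, there is a unit vector $\ell\in V^\perp$ with $\langle\ell,u_j\rangle\ge\frac12$ for all $j$. Define

$$s_j:=\frac1{j\|u_j\|},\qquad\gamma_j:=\sqrt{\eta_j}+\frac1j,\qquad t_j:=s_j\gamma_j,\qquad z_j:=p+s_ju_j .$$

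For $\varepsilon>0$, let

$$m_0(\varepsilon):=0,\qquad m_1(\varepsilon):=\sup_j\min\{4\varepsilon/s_j,\ 16\gamma_j\}.$$

Because $\gamma_j\to0$, the function $m_1$ is bounded and tends to zero as $\varepsilon\downarrow0$. Put

$$K_i:=\{y\in T:\langle\lambda,y\rangle+\varepsilon\|y\|-m_i(\varepsilon)\langle\ell,y\rangle-\tfrac12\varepsilon^2\le0\ \ \forall\varepsilon>0\}. \tag{3.4}$$

These sets are closed and convex. For each $\varepsilon_0>0$, all constraints with $\varepsilon\ge\varepsilon_0$ hold on a common neighborhood of the origin. Only small $\varepsilon$ therefore matter in the proof of (3.3).

Let $z\in T\setminus\mathscr C$. Since $\langle\lambda,z\rangle<0$, the constraints with small $\varepsilon$ hold at $tz'$ for all $t\ge0$ and all $z'$ near $z$. The second-order tangent sets of $K_i$ in the direction $z$ are thus those of $T$, and these equal $T(z)$.

Let $z\in\mathscr C$ and $w\in O^2_{K_i}(0,z)$. Then $w\in T(z)$, which suffices if $z=0$. If $z\ne0$, substitute $y=tz+\frac12t^2w+o(t^2)$ and $\varepsilon=t\|z\|$ in (3.4). Since $\ell\perp z$, the term $m_i(\varepsilon)\langle\ell,y\rangle$ is $o(t^2)$. We obtain $\langle\lambda,w\rangle+\|z\|^2\le0$.

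Conversely, let $w\in T(z)$ satisfy this inequality, and let $e\in\operatorname{int}T$. By (1.4), $y:=tz+\frac12t^2(w+e)$ lies in $T$ for small $t$. Since $\varepsilon\|y\|-\frac12\varepsilon^2\le\frac12\|y\|^2$, the left-hand side in (3.4) is at most

$$\tfrac12t^2\big[\langle\lambda,e\rangle+m_i(\varepsilon)\|w+e\|+o(1)\big],$$

where $o(1)$ does not depend on $\varepsilon$. This is negative for small $\varepsilon$ and $t$. Hence $w+e\in T^2_{K_i}(0,z)$, and letting $e\to0$ proves (3.3).

For $z\in\mathscr C$, a nonnegative multiple $w$ of $e$ satisfies $-\langle\lambda,w\rangle=\|z\|^2$. So all sets in (3.3) are nonempty, the tangent cone is $T$, and $\phi(z)=\|z\|^2$ on $\mathscr C$.

We have $K_0=\{y\in T:\langle\lambda,y\rangle+\frac12\|y\|^2\le0\}$. For this set, (1.3) gives $\psi(z)\ge\|z\|^2$, and Proposition 3.1(a) applies.

Finally, we show that $y_j:=t_jz_j\in K_1$. We have

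$$y_j\in T,\qquad\langle\lambda,y_j\rangle\le0,\qquad\|y_j\|\le2t_j,\qquad\langle\ell,y_j\rangle\ge\tfrac12t_js_j .$$

If $\varepsilon\ge4t_j$, then $\varepsilon\|y_j\|\le\frac12\varepsilon^2$. If $\varepsilon<4t_j$, then $m_1(\varepsilon)\ge4\varepsilon/s_j$, and so $m_1(\varepsilon)\langle\ell,y_j\rangle\ge\varepsilon\|y_j\|$. In both cases the constraint holds.

Since $z_j\to p$ and $-2\langle\lambda,z_j\rangle/t_j=2\eta_j/\gamma_j\to0$, the set $K_1$ has $\psi(p)=0<1=\phi(p)$. It has nonempty interior because $T$ does. Proposition 3.1(b) completes the proof. □

Thus, when (E) fails, no hypothesis on the first- and second-order tangent sets at the reference point can characterize the validity of the test. Even a quadratic sigma term is not sufficient.

## 4. Cones of polynomials

The failure of lower semicontinuity is not confined to specially built sets. Let $\mathscr Y$ be the space of real polynomials of degree at most $2d$ in $u_1,\dots,u_n$, with the monomials as an orthonormal basis. Let $\lambda$ be the constant polynomial $-1$, so that $\langle\lambda,y\rangle=-y(0)$.

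**Theorem 4.1.** *Let $K\subset\mathscr Y$ be the cone of nonnegative polynomials or the cone of sums of squares. Suppose that $n\ge1$ and $d\ge3$, or that $n\ge2$ and $d\ge2$. Then there is $\bar y\in K$ with $\lambda\in N_K(\bar y)$ such that the restriction of $\phi$ to its effective domain is not lower semicontinuous.*

**Proof.** We give directions $z_a$, depending continuously on $a\ge0$, with $\phi(z_0)=2$ and $\phi(z_a)=0$ for $a>0$.

If $d\ge3$, take $\bar y:=u_1^6$ and $z_a:=au_1^2-2u_1^3$. The calculation of Example 2.1 applies, because nonnegative univariate polynomials are sums of squares.

If $n,d\ge2$, put $q_1:=u_2-u_1^2$, $q_2:=u_1u_2$, $q_3:=u_1$ and $q_4:=u_1^2$. Take

$$\bar y:=q_1^2+q_2^2,\qquad z_a:=au_1^2-2u_1u_2 .$$

Since $\bar y+tz_0+t^2=q_1^2+(q_2-t)^2$, we have $\phi(z_0)\le2$. At the point $(t^{1/3},t^{2/3},0,\dots,0)$, the polynomial $\bar y+tz_0$ equals $-t^2$. Hence $w(0)\ge2$ for every $w\in T_K^2(\bar y,z_0)$, and $\phi(z_0)=2$.

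For $a>0$, the identity $q_4^2+q_1q_4-q_2q_3=0$ gives

$$\bar y+tz_a=q_1^2+q_2^2+t\big[aq_3^2-2q_3q_4+\tfrac2aq_4^2\big]+t\big[\tfrac2a(q_1q_4-q_2q_3)-2q_1q_3\big].$$

The first bracket is a positive definite form in $(q_3,q_4)$. By a Schur complement, the whole right-hand side is a positive definite form in $(q_1,\dots,q_4)$ for small $t>0$. So $\bar y+tz_a$ is a sum of squares, and $\phi(z_a)=0$. □

We finish by measuring the effect on augmented duality. For a penalty parameter $\tau$, the augmented dual problem $(D_\tau)$ has the value

$$\operatorname{val}(D_\tau)=\sup_{\mu\in\mathscr Y}\ \inf_{y\in\mathscr Y}\{v(y)-\langle\mu,y\rangle+\tau\|y\|^2\} \tag{4.1}$$

(Shapiro and Sun 2004, (2.6) and (2.13)).

**Theorem 4.2.** *Let $d\ge3$ be odd, and let $K$ be the cone of nonnegative polynomials of degree at most $2d$ in one variable $u$. Consider*

$$\min_{x\in\mathbb R^2}\ x_2-\tfrac12x_1^2+\|x\|^4\quad\text{subject to}\quad u^{2d}-2x_1u^d+x_2\in K. \tag{4.2}$$

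*(i) The point $x_0=0$ is the unique optimal solution, and $f(x)\ge\frac14\|x\|^2$ on the feasible set.*

*(ii) The Lagrange multiplier $\lambda$ is unique. Slater's condition, nondegeneracy, strict complementarity and (A1)–(A4) all hold.*

*(iii) There is $c_d>0$ such that*

$$\operatorname{val}(P)-\operatorname{val}(D_\tau)\ge c_d\,\tau^{-d/(d-2)}\qquad\forall\tau\ge1. \tag{4.3}$$

*In particular, problem (4.2) has no augmented Lagrange multiplier.*

**Proof.** (i) Since $d$ is odd, the feasible set is $\{x:x_2\ge x_1^2\}$. On this set, $f(x)\ge\frac12x_2+\|x\|^4\ge\frac14\|x\|^2$, as one sees by treating $x_2\le1$ and $x_2>1$ separately.

(ii) Let $\bar y=u^{2d}$. If $z(0)>0$, then $\bar y+tz\in K$ for small $t>0$. Hence $T_K(\bar y)=\{z:z(0)\ge0\}$ and $N_K(\bar y)=\mathbb R_+\lambda$. Stationarity forces the multiplier to equal $\lambda$, which lies in the relative interior of this ray. The range of $DG(0)$ contains the constants, so together with the lineality space of $T_K(\bar y)$ it spans $\mathscr Y$. This is nondegeneracy.

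The point $(0,1)$ is a Slater point, and Lemma 3.1 gives (A2) and (A3). The critical directions are $h=(h_1,0)$. As in Example 2.1, completing the square and evaluating at $u=(th_1)^{1/d}$ give $\phi(-2h_1u^d)=2h_1^2$. Since $D^2_{xx}L(0,\lambda)(h,h)=-h_1^2$, (A4) holds.

(iii) Put $\gamma:=d/(d-1)<2$, and let $0<s\le1$. For all real $u$,

$$s^{\gamma/2}|u|^d\le u^{2d}+su^2,\qquad su^2\le u^{2d}+s^\gamma .$$

In each inequality, the first term on the right suffices when $|u|^{2d-2}\ge s$, and the second suffices otherwise. Thus $(\frac12s^{\gamma/2},0)$ is feasible for the perturbation $su^2$, and $(0,s^\gamma)$ is feasible for the perturbation $-su^2$. Consequently,

$$v(su^2)\le-\tfrac1{16}s^\gamma,\qquad v(-su^2)\le2s^\gamma .$$

Let $\eta:=64^{-(d-1)}$, so that $\eta^{\gamma-1}=1/64$. Average the expression in braces in (4.1) over the perturbations $su^2$ and $-\eta su^2$, with weights $\eta/(1+\eta)$ and $1/(1+\eta)$. The terms containing $\mu$ cancel, and we get

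$$\operatorname{val}(D_\tau)\le\frac\eta{1+\eta}\Big[-\frac{s^\gamma}{16}+2\eta^{\gamma-1}s^\gamma+(1+\eta)\tau s^2\Big]\le\frac\eta{1+\eta}\Big[-\frac{s^\gamma}{32}+2\tau s^2\Big].$$

For $s:=(128\tau)^{-1/(2-\gamma)}$, the last bracket equals $-s^\gamma/64$. Since $\gamma/(2-\gamma)=d/(d-2)$ and $\operatorname{val}(P)=0$, this proves (4.3). By (1.1) and (4.1), an augmented Lagrange multiplier would close the gap for all large $\tau$, so none exists. □

We do not claim that the exponent in (4.3) is exact for a fixed $d$. Its limit as $d\to\infty$ is one, and this matches the elementary upper bound for calm problems: if $v(y)\ge v(0)-c\|y\|-c\|y\|^2$ for all $y$, then taking $\mu=0$ in (4.1) shows that the gap is $O(1/\tau)$. No bound $O(\tau^{-p})$ with a fixed $p>1$ therefore follows from (A1)–(A4), even together with quadratic growth, nondegeneracy and strict complementarity.
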